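# Dense and Sparse Graphon Processes: When Do Graph Frequencies Tell Them Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency eigenvalues, or graph frequencies, of a generalized graphon process are known to converge after normalization when the degree function has all moments. We show that even their exact values need not reveal whether the process is sparse. For every $0<\alpha<1/5$, we construct a dense process with $O(t)$ vertices at time $t$ and a sparse process with eventually at least $t^{1+\alpha}$ vertices. Their graphs at time $t$ can be coupled to have identical nonzero eigenvalues with probability tending to one. For observations at known times with gaps $g_n$, we prove a dichotomy under the same moment condition. If $\sum_n\min\{g_n,g_n^{-K}\}$ converges for some $K$, there are a dense and a sparse process that can be coupled to have identical nonzero eigenvalues at all observation times, with any prescribed probability below one. If the series diverges for every $K$, the infinite sequence of observations almost surely determines whether the process is sparse.

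**Index Terms.** Generalized graphons, sparse graph sequences, cospectral graphs, lower bounds.

## I. Introduction

In graph signal processing, the eigenvalues of the adjacency matrix serve as frequencies, and a filter is specified by its response to them. Reusing a filter on a larger graph therefore requires an understanding of how the frequencies change with the graph size. For dense graphs, the paper [1] obtained this from the theory of graphons.

For sparse graphs, the papers [2], [3] introduced random graph processes generated by graphons on spaces of infinite measure. Jian, Ji and Tay [4] proved that such a process $(G_t)$ satisfies

$$\lim_{t\to\infty}\frac{\lambda_j(G_t)}{\sqrt{2|E(G_t)|}}=\frac{\lambda_j(W)}{\sqrt{\|W\|_1}},\qquad j\in\mathbb Z\setminus\{0\},\tag{1}$$

provided the degree function of the graphon $W$ lies in $L^p$ for all finite $p\ge1$. They then modeled a growing sample of a citation network as a subsequence $(G_{t_n})$, and compared the sparse and dense models by fitting the observed frequencies to the edge and vertex counts. The paper [5] extended this theory to operators and filters.

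This use of frequencies raises the converse question: do the quantities on the left of (1) determine which of the two models generated the graphs? Limiting spectra do not determine a graphon, as the examples in [6], [7] show. But the exact spectrum of a finite graph holds much more information than its limit. Indeed, the paper [6] gave two cospectral graphons that cannot be approximated by cospectral graphs. The paper [8] studied when a sparse Erdős–Rényi graph has a cospectral mate. Our question requires more, because the mate must itself be a sample from a second fixed model. To our knowledge, no such example was known for a dense and a sparse process. Our main contributions are:

1. We construct a dense and a sparse graphon process, with bounded degree functions, for which the laws of the complete nonzero spectra at time $t$ approach each other in total variation. The sparsity is polynomial, and both graphons can be taken arbitrarily close in $L^1$ to any standard graphon.
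2. We characterize, under the moment condition of [4], the deterministic sequences $(t_n)$ along which the nonzero spectra determine sparsity. Along these sequences, a rule based on all the observations is almost surely correct. Along every other sequence, each rule has worst-case error probability at least $1/2$.

Several ingredients come from earlier work. Binary matrices with equal Gram matrices are studied in [9]. Measures with equal low-order moments and very different masses underlie the lower bounds for approximate inclusion–exclusion [10] and support size estimation [11], [12]. The closest statistical precedent is the paper of Duval [13], which showed that compound Poisson processes with matching moments become indistinguishable when the observation gaps grow fast enough. We need a version of this effect for random integer matrices, with polynomial dependence on the dimension, and we use it at infinitely many scales inside a single graphon.

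Section II describes the model and the observations. Section III constructs the indistinguishable processes, and Section IV proves the matching recovery result. Section V gives a numerical example, and Section VI concludes.

*Notations.* We write $e_i$ for the standard basis vectors and $\delta_z$ for a point mass. The falling factorial is $(n)_a=n(n-1)\cdots(n-a+1)$. For vectors $z$ and $u$, the expressions $(z)_u$, $z^u$ and $u!$ are products over coordinates. The norm $\|\xi\|_1$ of a signed measure is its total absolute mass. The total variation distance $d_{\mathrm{TV}}(X,X')$ is half this norm of the difference of the laws, and it equals the least value of $\mathbb P(X\ne X')$ over couplings.

## II. Generalized Graphon Process and Observation Schedules

In this section, we recall the graph model and specify what is observed.

### A. Dense and Sparse Graphon Processes

Let $(S,\mathcal S,\mu)$ be a $\sigma$-finite, atomless Borel measure space. A *generalized graphon* is a symmetric measurable function $W:S\times S\to[0,1]$. It is *standard* if $S=[0,1]$ with Lebesgue measure. Its degree function and degree moments are

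$$D_W(x)=\int_S W(x,x')\,d\mu(x'),\qquad \kappa_p=\int_S D_W^p\,d\mu .$$

In particular, $\kappa_1=\|W\|_1$. We impose the hypothesis of [4] on every graphon that generates a process.

**Assumption 1.** $0<\kappa_p<\infty$ for every integer $p\ge1$.

Take a Poisson point process on $\mathbb R_+\times S$ with intensity $dt\otimes\mu$. A point $(t,x)$ is a vertex with birth time $t$ and feature $x$. Distinct vertices with features $x,x'$ are joined independently with probability $W(x,x')$. The graph $G_t$ is obtained by keeping the vertices born by time $t$ and then deleting the isolated ones. The family $(G_t)_{t\ge0}$ is the *generalized graphon process*.

We compute expectations with the Mecke formula [14]. In particular, the expected sum of a nonnegative function over ordered tuples of distinct Poisson points is its integral against the product intensity.

**Definition 1.** The *volume* of $W$ is $v(W)=\mu(D_W>0)$. We call $W$ *dense* if $v(W)<\infty$, and *sparse* otherwise.

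The following standard facts justify these names; see also [2], [3].

**Proposition 1.** Almost surely, $|E(G_t)|/t^2\to\kappa_1/2$ and $|V(G_t)|/t\to v(W)$. Hence $|E(G_t)|/|V(G_t)|^2$ tends to zero if $W$ is sparse, and to a positive constant if $W$ is dense.

*Proof.* The edge count has mean $\kappa_1t^2/2$ and variance $\kappa_1t^2/2+\kappa_2t^3$. Chebyshev's inequality and the Borel–Cantelli lemma give the first limit along $t=n^2$. Monotonicity extends it to all $t$.

Almost surely, vertices with $D_W(x)=0$ never have a neighbor. Thus $\limsup|V(G_t)|/t\le v(W)$. Conversely, successive time windows of length $s$ induce independent copies of $G_s$. The strong law gives

$$\liminf_{t\to\infty}\frac{|V(G_t)|}{t}\ge\frac{\mathbb E|V(G_s)|}{s}=\int_S\big(1-e^{-sD_W}\big)\,d\mu .$$

Letting $s\to\infty$ completes the proof. ∎

### B. Observation Schedules

For a finite graph $G$, list the positive adjacency eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and the negative ones as $\lambda_{-1}\le\lambda_{-2}\le\cdots$. Continue both lists with zeros, and put $\boldsymbol\lambda(G)=(\lambda_j(G))_{j\ne0}$.

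Since $2|E(G)|=\sum_j\lambda_j(G)^2$, this list determines every quantity on the left of (1). It does not record the multiplicity of the eigenvalue zero. Adding that multiplicity amounts to observing $|V(G)|$, which reveals sparsity directly.

**Definition 2.** A *schedule* is a deterministic sequence $0=t_0<t_1<\cdots$ tending to infinity. Its gaps are $g_n=t_n-t_{n-1}$. The schedule is *coarse* if

$$\sum_{n\ge1}\min\{g_n,g_n^{-K}\}<\infty\quad\text{for some integer }K\ge1,\tag{2}$$

and *fine* otherwise.

The observer knows the schedule and sees $(\boldsymbol\lambda(G_{t_n}))_{n\ge1}$ without error.

**Example 1.** Every schedule with bounded gaps is fine. So is every schedule with $1\le g_n\le n^{o(1)}$, such as $g_n=e^{\sqrt{\log n}}$. The schedule $t_n=n^{1+\beta}$ is coarse for every $\beta>0$.

## III. Indistinguishability of Graph Frequencies

In this section, we construct dense and sparse processes with equal frequencies. Standard graphons are extended by zero to $\mathbb R_+^2$.

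**Definition 3.** Let $U$ be a standard graphon and $\varepsilon\in(0,1)$. An *$\varepsilon$-pair for $U$* consists of a nonzero standard graphon $W$ and a sparse graphon $W'$ on $\mathbb R_+$ such that

$$D_W\le1,\qquad D_{W'}\le1,\qquad \|W-U\|_1\le\varepsilon,\qquad \|W'-U\|_1\le\varepsilon .$$

Both graphons satisfy Assumption 1, and $W$ is dense. We write $(G_t)$ and $(G'_t)$ for their processes.

**Theorem 1.** Let $(t_n)$ be a coarse schedule. For every standard graphon $U$ and every $\varepsilon\in(0,1)$, there are an $\varepsilon$-pair for $U$ and a coupling of its processes such that

$$\mathbb P\big(\boldsymbol\lambda(G_{t_n})=\boldsymbol\lambda(G'_{t_n})\text{ for all }n\big)\ge1-\varepsilon .\tag{3}$$

Suppose further that $g_n\ge c\,t_n^{\gamma}$ for all $n$, where $c>0$ and $0<\gamma\le1$. Then, for any $0<\alpha<\gamma/(4+\gamma)$, the pair can be chosen so that also, almost surely,

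$$|V(G'_t)|\ge t^{1+\alpha}\quad\text{for all large }t.\tag{4}$$

The pair in Theorem 1 depends on the schedule. For a single observation, one pair works at every time.

**Theorem 2.** For every standard graphon $U$, every $\varepsilon\in(0,1)$ and every $0<\alpha<1/5$, there is an $\varepsilon$-pair for $U$ that satisfies (4) almost surely, and

$$\sup_{t>0}d_{\mathrm{TV}}\big(\boldsymbol\lambda(G_t),\boldsymbol\lambda(G'_t)\big)\le\varepsilon,\qquad 
\lim_{t\to\infty}d_{\mathrm{TV}}\big(\boldsymbol\lambda(G_t),\boldsymbol\lambda(G'_t)\big)=0 .$$

The two processes will share a core generated by $U$. The other vertices attach only to the core, so they affect the frequencies only through the numbers of common neighbors that they give to pairs of core vertices. We design two populations of very different sizes that give these numbers almost the same joint law.

### A. Two Populations with Matching Moments

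Fix an integer $k\ge2$, and put $m=4k$ and $B=2+m2^m$. For $r\ge2$, let $Q_r=\{0,1\}^r\setminus\{0\}$. A label $y\in Q_r$ will specify the neighbors of a vertex among $r$ classes of core vertices.

Let $\beta_p$ be the law of $r$ independent Bernoulli$(p)$ variables, restricted to $Q_r$ without renormalization. Put

$$\rho=\frac1r\sum_i\delta_{e_i}+\frac1{r^2}\sum_{i<j}\delta_{e_i+e_j},\qquad c_l=\frac ml\binom ml\quad(1\le l\le m),$$

and define two measures on $Q_r$ by

$$\nu_r=\rho+\sum_{l\text{ odd}}c_l\,\beta_{l/m},\qquad 
\nu'_r=\rho+\sum_{i=1}^r\delta_{e_i}+\sum_{l\text{ even}}c_l\,\beta_{l/m}.\tag{5}$$

Their masses satisfy

$$\nu_r(Q_r)\le B,\qquad r\le\nu'_r(Q_r)\le B+r.\tag{6}$$

**Lemma 1.** If $f$ is a polynomial of degree at most $m$ with $f(0)=0$, then $\int f\,d\nu_r=\int f\,d\nu'_r$.

*Proof.* Since $y_i^2=y_i$ on $Q_r$, it suffices to take a product of $d$ distinct coordinates, where $1\le d\le m$. Its integral against $\nu'_r-\nu_r$ is

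$$\mathbf 1_{\{d=1\}}+\sum_{l=1}^m(-1)^lc_l\Big(\frac lm\Big)^d=\sum_{l=0}^m(-1)^l\binom ml\Big(\frac lm\Big)^{d-1},$$

with $0^0=1$. This is an $m$-th finite difference of a polynomial of degree less than $m$, so it is zero. ∎

The common part $\rho$ acts as noise. It turns agreement of moments into closeness in total variation.

**Lemma 2.** Let $M=\sum yy^{\top}$, summed with multiplicity over a Poisson process on $Q_r$ with intensity $T\nu_r$. Define $M'$ in the same way from $T\nu'_r$. There is a constant $C_k$, depending only on $k$, such that for all $r\ge2$ and $T>0$,

$$d_{\mathrm{TV}}(M,M')\le C_k\,rT\min\big\{1,(r^4/T)^k\big\}.$$

*Proof.* Let $\mathcal B$ be the support of $\rho$. The matrices $ee^{\top}$, $e\in\mathcal B$, form a basis of the lattice of symmetric integer matrices. We use this basis to identify the lattice with $\mathbb Z^{\mathcal B}$. The coordinates $z(y)$ of $yy^{\top}$ are

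$$z_{e_i+e_j}(y)=y_iy_j,\qquad z_{e_i}(y)=y_i\Big(1-\sum_{j\ne i}y_j\Big).\tag{7}$$

The points with intensity $T\rho$ contribute a vector $Z$ of independent Poisson variables with means $\Lambda_e=T\rho(\{e\})$. Let $P$ be its law. Define the signed measure

$$L=\int(\delta_{z(y)}-\delta_0)\,d(\nu_r-\rho)(y).$$

Define $L'$ likewise from $\nu'_r$, and put $\xi=L'-L$. In terms of convolution exponentials, the laws of $M$ and $M'$ are $P*e^{TL}$ and $P*e^{TL'}$. Their difference is

$$P*e^{TL'}-P*e^{TL}=T\int_0^1\xi*P*e^{T(sL'+(1-s)L)}\,ds .$$

The exponential in the integrand is a compound Poisson probability law. Therefore

$$d_{\mathrm{TV}}(M,M')\le T\,\|\xi*P\|_1.\tag{8}$$

By (6), $\|\xi\|_1\le6Br$. This proves the lemma for $T<r^4$, so we now assume $T\ge r^4$.

Let $z^0$ have coordinate $r$ at each $e_i$ and zero elsewhere, and let $\tilde\xi=\xi*\delta_{z^0}$. Translation does not change the norm in (8). By (7), $\tilde\xi$ is supported on vectors $0\le z\le\bar z$, where $\bar z_{e_i}=2r$ and $\bar z_{e_i+e_j}=1$.

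If $F$ is a polynomial of degree less than $2k$, then $F(z(y)+z^0)-F(z^0)$ has degree at most $m$ in $y$ and vanishes at $y=0$. Lemma 1 gives

$$\int F\,d\tilde\xi=0.\tag{9}$$

We finish with the usual Poisson–Charlier second moment computation. For $z\ge0$, the law of $Z+z$ has density $\ell_z(n)=(n)_z/\Lambda^z$ with respect to $P$. The scalar identities

$$(n)_a(n)_b=\sum_{u\ge0}\frac{(a)_u(b)_u}{u!}\,(n)_{a+b-u},\qquad \mathbb E\,(Z_e)_a=\Lambda_e^a$$

imply

$$\mathbb E\,\ell_z(Z)\ell_{z'}(Z)=\sum_{u\in\mathbb Z_{\ge0}^{\mathcal B}}\frac{(z)_u(z')_u}{u!\,\Lambda^u}.$$

By the Cauchy–Schwarz inequality,

$$\|\xi*P\|_1^2\le\mathbb E\Big(\int\ell_z(Z)\,d\tilde\xi(z)\Big)^2=\sum_u\frac1{u!\,\Lambda^u}\Big(\int(z)_u\,d\tilde\xi(z)\Big)^2 .$$

The terms with $\sum_eu_e<2k$ vanish by (9). In the other terms we use $0\le(z)_u\le\bar z^u$. Put

$$\eta=\sum_{e\in\mathcal B}\frac{\bar z_e^2}{\Lambda_e}=\frac{4r^4+\binom r2r^2}{T}\le\frac{5r^4}{T}\le5 .$$

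The multinomial theorem gives

$$\|\xi*P\|_1^2\le(6Br)^2\sum_{l\ge2k}\frac{\eta^l}{l!}\le(6Br)^2e^5\Big(\frac{5r^4}{T}\Big)^{2k}.$$

Substituting into (8) proves the lemma. ∎

### B. Construction and Coupling of the Graphons

The construction has parameters $k\ge2$, an integer $q_0\ge0$, and times $\tau_q\ge1$, all chosen later. Put $\delta=\varepsilon/4$. For $q\ge1$, let

$$r_q=2^{q+q_0},\qquad w_q=\frac{\delta}{2Bq^2},\qquad a_q=\frac{w_q}{r_q\tau_q}.$$

Then

$$\sum_qr_qa_q\le\sum_qw_q\le\frac\delta B,\qquad \sum_qw_qr_q=\infty.\tag{10}$$

Call $S_0=[0,1-\delta)$ the *core*. Choose disjoint intervals $I_{q,i}\subset S_0$ of length $a_q$, for $q\ge1$ and $1\le i\le r_q$. Starting at $1-\delta$, place end to end, in order of $q$, intervals $J_{q,y}$ of length $w_q\nu_{r_q}(\{y\})$, for $y\in Q_{r_q}$. A vertex with feature in $J_{q,y}$ is an *outer vertex* of level $q$ with label $y$.

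Set $W=U$ on $S_0\times S_0$. Set $W=1$ on $I_{q,i}\times J_{q,y}$ and its transpose whenever $y_i=1$, and set $W=0$ elsewhere. Define $W'$ in the same way, with $\nu'_{r_q}$ in place of $\nu_{r_q}$.

We check that this is an $\varepsilon$-pair. By (6) and (10), the outer intervals of $W$ have total length at most $\delta$, so $W$ is standard. Those of $W'$ have infinite total length, and $D_{W'}>0$ on them, so $W'$ is sparse.

By Lemma 1, $\int y_i\,d\nu'_{r_q}=\int y_i\,d\nu_{r_q}\le B$. The outer intervals therefore add at most $Bw_q\le\delta$ to either degree function on $I_{q,i}$. Outside the core, both degree functions are at most $\delta$. Hence both are at most $1$ everywhere. Finally, each graphon is within $2\delta+2\delta^2\le\varepsilon$ of $U$ in $L^1$.

Write

$$\Phi_q(g)=C_k\,r_qw_qg\,\min\Big\{1,\Big(\frac{r_q^4}{w_qg}\Big)^k\Big\}\tag{11}$$

for the bound of Lemma 2 at level $q$ over a time interval of length $g$. It does not depend on $\tau_q$.

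**Lemma 3.** Let $(t_n)$ be a schedule, or a finite increasing list of positive times. Choose any cutoffs $\theta_q\ge0$. Let $n_q$ be the first index with $t_{n_q}>\theta_q$, and put

$$\Psi_q=\Phi_q(t_{n_q})+\sum_{n>n_q}\Phi_q(g_n),$$

with $\Psi_q=0$ if there is no such index. The two processes can be coupled so that

$$\mathbb P\big(\boldsymbol\lambda(G_{t_n})\ne\boldsymbol\lambda(G'_{t_n})\text{ for some }n\big)\le\sum_q\big(r_qa_q\theta_q+\Psi_q\big).\tag{12}$$

*Proof.* Use the same core vertices, birth times and edges within the core in both processes. Let $M_q(t)$ and $M'_q(t)$ be the sums of $yy^{\top}$ over the outer vertices of level $q$ born by time $t$, including isolated ones.

The increments of $M_q$ over $[0,t_{n_q}]$ and over $(t_{n-1},t_n]$, $n>n_q$, are independent. Couple each optimally with the corresponding increment of $M'_q$. Do this independently across intervals and levels, and independently of the core. In each process, sample the outer vertices of a given level and interval from their conditional law given the increment. Sample any remaining vertices independently. Both processes then have the required laws.

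Consider the event that all the coupled increments agree and that, for every $q$, no vertex with feature in $\bigcup_iI_{q,i}$ is born by time $\theta_q$. By Lemma 2 and a union bound, it fails with probability at most the right side of (12). Assume that it holds, and fix $n$.

At time $t_n$, keep all core vertices and all nonisolated outer vertices. The two adjacency matrices are finite and have the form

$$A=\begin{pmatrix}A_0&H\\H^{\top}&0\end{pmatrix},\qquad A'=\begin{pmatrix}A_0&H'\\H'^{\top}&0\end{pmatrix}.$$

For core vertices with features in $I_{q,i}$ and $I_{q,j}$, the corresponding entry of $HH^{\top}$ is $M_q(t_n)_{ij}$. All other entries are zero. The same holds for $H'$ and $M'_q$. If a core vertex of level $q$ is present, then $t_n>\theta_q$, so $n\ge n_q$ and $M_q(t_n)=M'_q(t_n)$. Thus $HH^{\top}=H'H'^{\top}$.

Add zero columns until $H$ and $H'$ have the same width. Their rows have the same inner products, so $H'=HO$ for an orthogonal matrix $O$. The padded matrices $A$ and $A'$ are conjugate by $\operatorname{diag}(\mathrm{Id},O)$. Isolated vertices do not affect $\boldsymbol\lambda$, and hence $\boldsymbol\lambda(G_{t_n})=\boldsymbol\lambda(G'_{t_n})$. ∎

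### C. Choice of Parameters

*Proof of Theorem 1.* We apply Lemma 3 with $\theta_q=\tau_q$. Since $\sum_qr_qa_q\tau_q=\sum_qw_q\le\delta$, inequality (3) follows once $\sum_q\Psi_q\le\delta$.

For the first assertion, take $K$ from (2), and set $k=K+1$ and $q_0=0$. For fixed $q$, the function $\Phi_q(g)$ is at most a constant times $\min\{g,g^{-K}\}$. Hence $\Psi_q\to0$ as $\tau_q\to\infty$. Choose each $\tau_q$ so that $\Psi_q\le\delta2^{-q}$.

For the second assertion, the bound on $\alpha$ lets us choose $b>4/\gamma$ with $\alpha<1/(1+b)$. Then choose $k\ge2$ with

$$k(b\gamma-4)\ge b+2,\tag{13}$$

which also implies $\gamma k>1$. Set $\tau_q=r_q^b$. Below, $C$ denotes constants independent of $q$ and $q_0$. By (11),

$$\Phi_q(g)\le Cq^{2k}r_q^{4k+1}g^{1-k}.\tag{14}$$

For $n>n_q$, the assumption on the gaps gives

$$g_n^{1-k}\le c^{-k}g_nt_n^{-\gamma k}\le c^{-k}\int_{t_{n-1}}^{t_n}s^{-\gamma k}\,ds .$$

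Also $t_{n_q}^{1-k}\le\tau_q^{1-\gamma k}$. Summing and using (13), we obtain

$$\Psi_q\le Cq^{2k}r_q^{4k+1}\tau_q^{1-\gamma k}\le Cq^{2k}2^{-q-q_0}.$$

A large enough $q_0$ makes $\sum_q\Psi_q\le\delta$.

It remains to prove (4). Let $s_q=1/a_q=r_q^{1+b}/w_q$. In the process of $W'$, call $i\le r_q$ *good* if, by time $s_q$, a vertex has been born in $I_{q,i}$ and at least $r_q^{1+b}/2$ outer vertices of level $q$ with label $e_i$ have been born.

The first condition has probability $1-e^{-1}$. The count in the second is an independent Poisson variable with mean at least $w_qs_q=r_q^{1+b}$. For large $q$, the indices are therefore good independently, each with probability at least $1/2$. By Hoeffding's inequality, at least $r_q/4$ are good, except with probability at most $e^{-r_q/8}$.

The outer vertices counted by good indices are distinct and nonisolated. By the Borel–Cantelli lemma, almost surely

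$$|V(G'_{s_q})|\ge r_q^{2+b}/8\quad\text{for all large }q .$$

If $s_q\le t<s_{q+1}$, then $t\le r_q^{1+b+o(1)}$. Monotonicity gives $|V(G'_t)|\ge t^{1+1/(1+b)-o(1)}$, which implies (4). ∎

*Proof of Theorem 2.* Choose $b$, $k$ and $\tau_q=r_q^b$ as above with $\gamma=1$. The proof of (4) did not use the schedule, so it still applies.

Apply Lemma 3 to the single time $t$. Take $\theta_q=t$ if $\tau_q\ge t$, and $\theta_q=0$ otherwise. By (13) and (14),

$$d_{\mathrm{TV}}\big(\boldsymbol\lambda(G_t),\boldsymbol\lambda(G'_t)\big)\le\sum_{q:\,\tau_q\ge t}w_q+C\sum_{q:\,\tau_q<t}q^{2k}2^{-q-q_0}\Big(\frac{\tau_q}{t}\Big)^{k-1},$$

where $C$ does not depend on $t$ or $q_0$. For large $q_0$, the right side is at most $2\delta$ for every $t$. With $q_0$ fixed, both sums tend to zero as $t\to\infty$, by dominated convergence. ∎

The examples do not rely on disconnected graphs. If $U\equiv1$, the core is a clique, so both graphs are connected with diameter at most three whenever they are nonempty.

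## IV. Recovery of Sparsity from Graph Frequencies

In this section, we show that condition (2) cannot be weakened. Only the edge counts are needed, and these are functions of the frequencies.

**Theorem 3.** Let $(t_n)$ be a fine schedule. There are measurable functions of $(|E(G_{t_n})|)_{n\ge1}$, depending only on the schedule, that almost surely equal $\kappa_1,\kappa_2,\dots$ and $v(W)$ for every $W$ satisfying Assumption 1.

*Proof.* **Step 1: selecting short gaps.** We claim that, for each integer $s\ge1$, there are $h_s\ge2$ and a finite index set $\mathcal N_s$ such that

$$g_n\le h_s\ \text{ and }\ t_{n-1}\ge h_s^s\quad(n\in\mathcal N_s),\qquad T_s:=\sum_{n\in\mathcal N_s}g_n\ge h_s^s.\tag{15}$$

Let $R(h)=\sum_{n:\,g_n\le h}g_n$, which may be infinite. If $R(h)\le3h^s$ for all $h\ge2$, then

$$\sum_n\min\{g_n,g_n^{-s}\}\le R(2)+\sum_{i\ge1}R(2^{i+1})\,2^{-i(s+1)}<\infty .$$

This is impossible for a fine schedule, so $R(h_s)>3h_s^s$ for some $h_s\ge2$.

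Take finitely many gaps of length at most $h_s$ whose total exceeds $3h_s^s$. Discard them in chronological order until the discarded total first reaches $h_s^s$. That total is at most $2h_s^s$, and the remaining indices satisfy (15).

**Step 2: approximating one increment.** Fix $t\ge1$, $h\ge2$ and $0<g\le h$. Call a vertex *old* if it is born by time $t$, and *new* if it is born in $(t,t+g]$. Put

$$N=|E(G_{t+g})|-|E(G_t)|,\qquad Y=\frac Nt,\qquad X=\sum_{\text{new vertices}}D_W(x).$$

Below, $C$ depends only on $W$ and on the order of the moment considered. The Poisson sum $X$ has cumulants $g\kappa_1,g\kappa_2,\dots$. Hence there are universal polynomials $P_p$ such that

$$\mathbb EX^p=g\kappa_p+P_p(g\kappa_1,\dots,g\kappa_{p-1})\le Cgh^p.\tag{16}$$

Expand $N^p$ as a sum over ordered $p$-tuples of edges. Group the tuples by which endpoints coincide and which are new. Each of the finitely many patterns spans a graph $F$ without isolated vertices. It has $a$ new and $a'$ old vertices, where $1\le a\le2p$ and $a'\le p$. By the Mecke formula, its contribution to $\mathbb EN^p$ is a combinatorial constant times

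$$g^at^{a'}\int\prod_{ij\in E(F)}W(x_i,x_j)\,d\mu^{\otimes V(F)}.\tag{17}$$

A minimal edge cover of $F$ is a spanning forest of stars. Since $W\le1$, the integral is at most a product of degree moments, and so is finite. Therefore

$$\mathbb EY^p\le Cgh^{2p}.\tag{18}$$

Write $N=N_1+N_2$, where $N_i$ counts the edges with exactly $i$ new endpoints. The Mecke formula gives

$$\begin{aligned}
\mathbb EN_1^2&=gt\kappa_1+(g^2t+gt^2)\kappa_2+g^2t^2\kappa_1^2,\\
\mathbb E[N_1X]&=t(g\kappa_2+g^2\kappa_1^2)=t\,\mathbb EX^2,\\
\mathbb EN_2^2&=g^2\kappa_1/2+g^3\kappa_2+g^4\kappa_1^2/4 .
\end{aligned}$$

It follows that $\mathbb E(N_1/t-X)^2=(g\kappa_1+g^2\kappa_2)/t$, and hence $\mathbb E(Y-X)^2\le Cgh^3/t$.

For $p\ge2$, we have $|Y^p-X^p|\le p|Y-X|\max\{X,Y\}^{p-1}$. Apply the Cauchy–Schwarz inequality, with (16) and (18) at order $2p-2$. This gives

$$\mathbb E|Y^p-X^p|\le Cgh^{2p}t^{-1/2}.\tag{19}$$

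**Step 3: recovering the moments.** By Proposition 1, $\kappa_1=\lim_n2|E(G_{t_n})|/t_n^2$ almost surely. Suppose that $\kappa_1,\dots,\kappa_{p-1}$ have been recovered exactly from the infinite sequence, where $p\ge2$.

For $n\in\mathcal N_s$, let $X_n$ and $Y_n$ be the variables of Step 2 with $t=t_{n-1}$ and $g=g_n$. Then

$$\hat\kappa_{p,s}=\frac1{T_s}\sum_{n\in\mathcal N_s}\Big(Y_n^p-P_p(g_n\kappa_1,\dots,g_n\kappa_{p-1})\Big)$$

is determined by the observations. By (16),

$$\hat\kappa_{p,s}-\kappa_p=\frac1{T_s}\sum_{n\in\mathcal N_s}(Y_n^p-X_n^p)+\frac1{T_s}\sum_{n\in\mathcal N_s}(X_n^p-\mathbb EX_n^p).$$

By (15) and (19), the first term has expected absolute value at most $Ch_s^{2p-s/2}$. The $X_n$ are independent, so (16) bounds the variance of the second term by $Ch_s^{2p}/T_s$. For $s\ge4p$, we conclude that

$$\mathbb E|\hat\kappa_{p,s}-\kappa_p|\le Ch_s^{2p-s/2}\le C\,2^{2p-s/2}.$$

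This is summable in $s$, so $\hat\kappa_{p,s}\to\kappa_p$ almost surely. Induction recovers every moment.

**Step 4: recovering the volume.** The moments determine $d=\lim_p\kappa_p^{1/p}=\|D_W\|_\infty\in(0,\infty]$. The graphon vanishes almost everywhere on $S\times\{D_W=0\}$, so $D_W\le v(W)$ almost everywhere. Thus $v(W)=\infty$ if $d=\infty$. If $d<\infty$, monotone convergence gives

$$v(W)=\lim_{l\to\infty}\int_S\Big(1-\big(1-D_W/d\big)^l\Big)d\mu=\lim_{l\to\infty}\sum_{p=1}^l(-1)^{p-1}\binom lp\frac{\kappa_p}{d^p}.$$

All these operations are measurable. We assign a default value wherever one is undefined. ∎

Theorems 1 and 3 together give the dichotomy.

**Corollary 1.** Fix a schedule, and consider all graphons satisfying Assumption 1. There is a measurable rule based on $(\boldsymbol\lambda(G_{t_n}))_{n\ge1}$ that almost surely classifies each of them correctly as dense or sparse if and only if

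$$\sum_{n\ge1}\min\{g_n,g_n^{-K}\}=\infty\quad\text{for every integer }K\ge1 .$$

Otherwise, the supremum of the error probability of every rule is at least $1/2$, even over graphons with $D_W\le1$.

*Proof.* For a fine schedule, compute $v(W)$ by Theorem 3. For a coarse schedule, (3) implies that the error probabilities of any rule under $W$ and $W'$ sum to at least $1-\varepsilon$. Let $\varepsilon\to0$. ∎

**Remark 1.** The probability in (3) cannot be raised to one, for any schedule and any dense and sparse graphons satisfying Assumption 1. By (17), $\mathbb EN^p$ is a polynomial in $(t,g)$. Its coefficient of $gt^p$ comes only from a star with a new center and $p$ old leaves, and equals $\kappa_p$. The law of the observations gives the values of this polynomial at $(t_n,t_{n'}-t_n)$ for all $1\le n<n'$. There are infinitely many values of $t$, each with infinitely many values of $g$, so the polynomial is determined. By Step 4, equal laws force equal volumes.

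## V. Numerical Example

In this section, we illustrate the mechanism with an elementary deterministic example. All values are exact.

Let $d\ge2$ and $r=2^d-1$. Index the rows and columns of a binary matrix $H$ by the nonzero vectors of $\mathbb F_2^d$, and let each entry be their inner product modulo two. Let $H'$ have $2^{d-2}$ copies of each of the columns $e_1,\dots,e_r$ and of the all-ones column $\mathbf 1$. Then

$$HH^{\top}=H'H'^{\top}=2^{d-2}\big(\mathrm{Id}+\mathbf 1\mathbf 1^{\top}\big).$$

The bipartite graphs $G$ and $G'$ defined by these matrices therefore have the same nonzero frequencies, listed in Table I. Every vertex of $G$ is adjacent to more than a quarter of the vertices, while $G'$ has average degree less than four.

**Table I.** Dense and sparse graphs with equal nonzero frequencies.

| $d$ | Edges in each | Vertices of $G$ | Vertices of $G'$ | Common nonzero frequencies |
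|---|---|---|---|---|
| 4 | 120 | 30 | 79 | $\pm8$ once, $\pm2$ with multiplicity 14 |
| 6 | 2016 | 126 | 1087 | $\pm32$ once, $\pm4$ with multiplicity 62 |
| 8 | 32640 | 510 | 16639 | $\pm128$ once, $\pm8$ with multiplicity 254 |

If the columns were sampled at random, this identity would match only the means of the two Gram matrices. Section III matches their higher moments as well, and adds the noise $\rho$, so that exact equality survives sampling with high probability.

## VI. Conclusion

We have shown that a dense and a polynomially sparse graphon process can have exactly the same nonzero frequencies with probability tending to one. Hence no refinement of (1) can yield a generally valid test of sparsity from the frequencies and edge count of one graph. A comparison such as the one in [4], which also uses vertex counts, draws on information that these quantities cannot replace. Under the moment condition of [4], repeated observation determines sparsity precisely when the series in (2) diverges for every $K$.

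This criterion is sharp, but we do not claim that the exponent $1/5$ in Theorem 2 is optimal. The bound $|V(G'_t)|\le2|E(G'_t)|$ shows only that $\alpha$ cannot exceed $1$, and the best exponent remains open.
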